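# Sharp Rates for Quasimetric Stitching in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In deterministic environments, the triangle inequality lets goal-conditioned reinforcement learning replace a number of Bellman backups linear in the horizon by a logarithmic number of compositions. Temporal Metric Distillation (TMD) uses the same inequality under stochastic dynamics, but its guarantee is only asymptotic. We prove that the exponential saving can survive even when every transition is random. Suppose there are $n$ states, the discount horizon is $H$, and each outcome of an action can be reached from any other outcome of that action in $R$ expected steps. Then
$$O\big(R^2\log n\,(\epsilon^{-2}+\log H)\big)$$
iterations of TMD give a policy whose temporal distances are within a factor $1+\epsilon$ of optimal, for every start and every goal. We also prove that $\Omega(R^2\epsilon^{-2}\log n)$ iterations are necessary. The upper bound is a case of a theorem for all finite environments, in which the rate depends on the shortest discount horizon that already gives approximately correct distances. The underlying fact is geometric: beyond a certain scale, optimal stochastic control is nearly matched by visiting a fixed list of waypoints.

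## 1 Introduction

Temporal difference (TD) learning moves information one step per backup. A goal $D$ steps away therefore needs $D$ nested regressions, each inheriting the errors of the last. The triangle inequality offers a way out, since joining two routes at a waypoint doubles the range of an estimate [1, 2, 3].

This argument needs a waypoint on an optimal route, and under stochastic dynamics there is usually none. The optimal policy adapts to its random outcomes, and requiring it to pass through a prescribed state has a cost. The triangle inequality still holds for successor distances [4], but it is typically strict.

Myers, Zheng, Eysenbach and Levine [5] proposed TMD to obtain optimality under stochastic dynamics without the long recursions of TD learning. It alternates Bellman backups with projection onto quasimetrics, and they show that it converges to the optimal distance. Backups alone have the same limit. Their theorem thus leaves the motivating question open: *does the quasimetric shorten the recursion when the dynamics are random?*

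We show that it does, and determine by how much.

- **Waypoints exist (Theorem 2).** If noise can be undone in $R$ steps, then at long discount horizons every optimal distance is within $1+\epsilon$ of the length of a chain whose hops have length $O(R^2\epsilon^{-2}\log n)$.
- **TMD converges in logarithmically many iterations (Theorem 3).** The bound depends neither on the distance to the goal nor on how many random transitions occur on the way.
- **The rate is sharp (Theorem 4).** The factors $R^2$, $\epsilon^{-2}$ and $\log n$ are needed simultaneously, even from a Monte Carlo initialization.

For example, TMD solves a slippery grid maze of any size in $O(\epsilon^{-2}\log(1/\epsilon)+\log H)$ iterations. Value iteration from the same cold start needs as many iterations as the diameter of the maze just to make all distances finite.

## 2 Related Work

### 2.1 Temporal Distances

Composing goal-conditioned values goes back to Kaelbling [1]. N'Guyen et al. [6] approximate stochastic control by shortest paths over one-step distances. Quasimetric RL [2] and Transitive RL [3] have guarantees for deterministic dynamics, the latter with logarithmic recursion depth.

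For stochastic dynamics, the closest result is the convergence theorem of [5]. Its multistep successor [7] guarantees improvement over the behavior policy. Chowdhury et al. [8] prove that the transitive update alone converges quickly to the length of the luckiest route, which is the wrong limit, and they repair it with a TD target. Bao et al. [9] study the slack in the triangle inequality as a score for subgoals. Myers, Ji and Eysenbach [10] prove horizon generalization, using *distributions* as waypoints in the stochastic case. Our waypoints are single states, which is what a quasimetric on states can exploit. We know of no earlier logarithmic-depth guarantee for these methods when all transitions are noisy.

### 2.2 Planning Horizons and Random Walks

Solving deterministic Markov decision processes exactly is in NC, while the stochastic problem is P-complete [11]. Short planning horizons have been studied as regularizers [12] and as measures of difficulty [13]. Here the algorithm keeps its long horizon, and a shorter one appears only in the analysis. We treat the successor distance as a risk-sensitive certainty equivalent [14].

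Several ideas come from probability theory. Splitting a hitting probability at a stopping time and keeping the largest term is in the spirit of the Simon–Lieb inequality [15]. Approximating a subadditive function by chains of short increments is the theme of Alexander [16]. Balancing concentration against the number of possible endpoints is how the Varopoulos–Carne bound [17] is commonly applied. Our lower bound adapts the stretched trees on which that balance is tight.

## 3 The Convergence Rate of TMD

### 3.1 Notation

The environment has $n\ge2$ states $\mathcal S$, finitely many actions $\mathcal A$, and dynamics $p(s'\mid s,a)$. The discount is $\gamma=e^{-1/H}$ with $1\le H<\infty$. Let $\tau_g$ be the first time $t\ge0$ with $s_t=g$. Throughout, $0<\epsilon\le1/8$.

For a random variable $Z\in[0,\infty]$, define the *soft mean* at horizon $h$ by
$$\mathbb M_h[Z]=-h\log\mathbb E\,e^{-Z/h},\qquad \mathbb M_\infty[Z]=\mathbb E Z .$$
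For trajectories started at $s$, put
$$d^\pi(s,g)=\mathbb M^\pi_H[\tau_g],\qquad d_h^*(s,g)=\inf_\pi\mathbb M_h^\pi[\tau_g],\qquad d^*=d_H^* .$$
Thus $d^*$ is $H$ times the optimal successor distance of [4, 5], so that it is measured in time steps. Also, $d^*\le d^*_\infty$, the optimal expected hitting time. Concatenating policies shows that each $d_h^*$ satisfies the triangle inequality.

A *distance* is a map $d:\mathcal S^2\to[0,\infty]$ that vanishes on the diagonal. Its *distortion* $K(d)$ is the least $K\in[1,\infty]$ with $d\le Kd^*$.

### 3.2 TMD Operators

The backup and path relaxation operators are
$$\mathcal Bd(s,g)=1+\min_a\mathbb M_H[d(s',g)]\quad(s\ne g),\qquad \mathcal Pd(s,g)=\min_w\,[d(s,w)+d(w,g)],$$
where $s'\sim p(\cdot\mid s,a)$ and $\mathcal Bd(g,g)=0$. The quasimetric projection is the shortest-path closure $\mathcal P_*=\mathcal P^{\lceil\log_2n\rceil}$. The *greedy policy* of $d$ takes an action attaining the minimum in $\mathcal Bd$.

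Call $d$ *admissible* if $\mathcal Bd\le d$. The Monte Carlo distance $d^{\pi_\beta}$ of a stationary behavior policy is admissible. So is the *cold start*, which is infinite off the diagonal. From an admissible $d_0$, TMD acts on pairs of states by
$$d_{k+1}=\mathcal P_*\mathcal B\,d_k .$$
Appendix A derives this form from the state-action operators of [5]. We write $\pi_k$ for the greedy policy of $d_k$.

### 3.3 The luck horizon

A short horizon gives extra weight to lucky trajectories, so $d_h^*$ increases with $h$. The following quantity records when this effect becomes negligible.

**Definition.** The *luck horizon* $h_\epsilon$ is the least $h\in[1,H]$ such that $d^*\le(1+\epsilon)d_h^*$ for all pairs of states.

It exists in every environment, because $h=H$ qualifies and $d_h^*$ is continuous in $h$. It equals $1$ under deterministic dynamics.

Say that the environment has *slip at most $R$*, where $R\ge1$, if $d^*(s',s'')\le R$ whenever $s'$ and $s''$ are possible outcomes of the same state-action pair. The environment need not be reversible.

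**Proposition 1.**

(a) If the slip is at most $R$, then $h_\epsilon\le R^2/(8\epsilon)$.

(b) Suppose all distances are finite, and for all $s,a,g$ the variable $Z=d^*(s',g)$ satisfies $\operatorname{Var}Z\le\sigma^2$ and $Z\ge\mathbb EZ-R$. Then $h_\epsilon\le\max\{1,R,\sigma^2/\epsilon\}$.

Let $N(m)$ be the largest number of states reachable from one state within $m$ steps, or $2$ if that is larger. Define the *stitching scale*
$$m_\epsilon=\min\{m\in\mathbb N:\ \epsilon m\ge3h_\epsilon\log N(m)\}\ \le\ \lceil3h_\epsilon\epsilon^{-1}\log n\rceil .$$

### 3.4 Waypoints for the successor distance

**Theorem 2.** Suppose $H\ge3h_\epsilon$. Whenever $d^*(s,g)<\infty$, there are states $s=w_0,\dots,w_\ell=g$ such that
$$\max_i d^*(w_{i-1},w_i)\le2m_\epsilon,\qquad \sum_i d^*(w_{i-1},w_i)\le\frac{1+\epsilon}{1-\epsilon}\,d^*(s,g).$$

This gives horizon generalization under stochastic dynamics. If a quasimetric is at most $Cd^*$ on pairs with $d^*\le2m_\epsilon$, then it is at most $C\frac{1+\epsilon}{1-\epsilon}d^*$ on all pairs.

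To find a waypoint, we run the optimal policy for $m_\epsilon$ steps and keep a single endpoint. At horizon $h_\epsilon$, discarding the other endpoints costs $O(h_\epsilon\log N(m_\epsilon))$, an $\epsilon$ fraction of the progress made. The definition of $h_\epsilon$ then says that this endpoint can be reached at nearly the same cost at horizon $H$, possibly by another policy.

### 3.5 Convergence to the optimal successor distance

**Theorem 3.** In every finite environment, and for every admissible $d_0$,
$$d^*\le d^{\pi_k}\le d_k\le(1+9\epsilon)\,d^*$$
as soon as
$$k\ \ge\ k_\epsilon:=3m_\epsilon+3m_{1/8}\Big(1+\big\lceil\log_2\min\{K(d_0),2H\}\big\rceil\Big).$$
In particular, if the slip is at most $R$, then
$$k_\epsilon=O\Big(R^2\log n\,\big(\epsilon^{-2}+\log\min\{K(d_0),H\}\big)\Big).$$

The algorithm does not need to know $R$, $h_\epsilon$ or $\epsilon$.

**Example.** Take any undirected graph. Each action names a neighbor and moves there with probability at least $3/4$. Otherwise the agent stays put or moves to another neighbor. Heading for a target reduces the graph distance by at least $1/2$ per step in expectation, so the slip is at most $4$. On a subgraph of the planar grid, $N(m)\le(2m+1)^2$, which gives the bound quoted in the introduction.

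### 3.6 A matching lower bound

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $R\ge2$, $\epsilon\le2^{-13}$, $n\ge(R/\epsilon)^{12}$ and $H\ge R^2/(8\epsilon)$. Some environment with at most $n$ states, three actions and slip at most $R$ has states $s_0,g$ for which
$$d_k(s_0,g)\ge d^{\pi_k}(s_0,g)>(1+\epsilon)\,d^*(s_0,g)\qquad\text{whenever }1\le k\le c\,\frac{R^2\log n}{\epsilon^2}.$$
This holds from the cold start, from the Monte Carlo distance of the uniform policy, and from $d_0=2d^*$.

In this parameter range, the worst-case iteration count is therefore $\Theta(R^2\epsilon^{-2}\log n)$ from a start of distortion $2$. The same is true from the other two starts when $\log H\le\epsilon^{-2}$. By Proposition 1, the general term $h_\epsilon\epsilon^{-1}\log n$ cannot be improved either. The construction also shows that the hop length in Theorem 2 has the right order.

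## 4 Consequences for Implementing TMD

### 4.1 Divide and Conquer

One composition per round can replace the full projection. The update below is an idealized form of the rule in [8].

**Corollary 5.** Theorem 3 holds for the update $d\leftarrow\min\{\mathcal Bd,\mathcal Pd\}$, with each term $3m$ in $k_\epsilon$ replaced by $3m+\lceil\log_2n\rceil$.

For fixed $R$ and $\epsilon$, the total recursion depth, counting both backups and compositions, is thus $O(\log n\,(1+\log H))$.

### 4.2 Compounding Errors

**Corollary 6.** Let $\hat d_0=d_0$, and suppose each $\hat d_{j+1}$ is within a factor $e^{\pm\eta}$ of $\mathcal P_*\mathcal B\hat d_j$ entrywise. Then at $k=k_\epsilon$,
$$e^{-k\eta}d^*\le\hat d_k\le e^{k\eta}(1+9\epsilon)d^*.$$

So a relative error of $\epsilon/k_\epsilon$ per iteration is tolerable. On a corridor of length $D$, plain backups inflated by $e^\eta$ converge to $\sum_{i=1}^De^{i\eta}$, and hence require $\eta=O(\epsilon/D)$.

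### 4.3 Offline Data

**Corollary 7.** Suppose the slip is at most $R\le H/3$ and each state-action pair has at most $B$ outcomes. Estimate the dynamics from at least
$$18R^2\epsilon^{-2}\big(B+\log(n|\mathcal A|/\delta)\big)$$
independent transitions per pair. With probability at least $1-\delta$, running TMD on the empirical dynamics from the cold start for $O(R^2\log n\,(\epsilon^{-2}+\log H))$ iterations gives a greedy policy $\pi$ with $d^\pi\le(1+15\epsilon)d^*$ in the true environment.

### 4.4 Teleporters

The stochastic benchmarks in [5] contain teleporters, whose outcomes are far apart. These can be counted separately from ordinary noise.

Mark any set of state-action pairs as *exceptional*. Replace them by self-loops, and let $h^\circ_\epsilon$ and $k^\circ_\epsilon$ be the luck horizon and cold-start iteration bound of the resulting environment. Let $d^{(J)}$ be the optimal distance in the original environment when a trajectory that uses more than $J$ exceptional pairs counts as never arriving.

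**Theorem 8.** From any admissible start, TMD in the original environment satisfies
$$d^{\pi_k}\le d_k\le(1+12\epsilon)\,d^{(J)}\qquad\text{for }k\ge k_\epsilon^\circ+J\big(1+\lceil h_\epsilon^\circ\epsilon^{-1}\log n\rceil\big).$$

## 5 Discussion

Backups and the triangle inequality work at different scales. Backups average over randomness up to the stitching scale, and composition handles everything beyond it. Frequent noise is compatible with logarithmic recursion depth as long as its effects are cheap to undo.

### 5.1 Limitations and Future Work

Our results concern finite state spaces and operator iterations. They do not cover gradient training of the TMD loss, and we report no experiments. They bound recursion depth, while each iteration still updates all pairs of states. Accuracy is relative in the distance, so the value $e^{-d^*/H}$ is recovered within a factor $1+O(\epsilon)$ only when $d^*=O(H)$. Finally, the luck horizon gives the right rate in the worst case but not on every instance, as Theorem 8 illustrates. An instance-by-instance characterization remains open.

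## A Backups and Path Relaxation

The soft mean is monotone and commutes with adding constants. By Hölder's inequality it is concave in $Z$. By Jensen's inequality it is nondecreasing in $h$, so
$$\mathbb M_h[cZ]=c\,\mathbb M_{h/c}[Z]\le c\,\mathbb M_h[Z]\qquad(c\ge1).\tag{1}$$

In the variable $e^{-d/H}$, the operator $\mathcal B$ is the usual discounted Bellman operator. By standard dynamic programming [18], each goal $g$ has an optimal stationary policy $\pi_g$. Moreover, for $\tau=\min\{j,\tau_g\}$, any distance $d$ and any policy $\pi$,
$$d^*(s,g)=\mathbb M_H^{\pi_g}[\tau+d^*(s_\tau,g)],\tag{2}$$
$$\mathcal B^jd(s,g)\le\mathbb M_H^\pi[\tau+d(s_\tau,g)]\le-H\log\mathbb E^\pi[e^{-\tau_g/H};\ \tau_g\le j].\tag{3}$$

**Lemma 9 (comparison).** Let $f:\mathcal S\to[0,\infty]$ with $f(g)=0$.

(a) If $\theta\ge1$, $h<\infty$, and $f(s)\le\theta+\mathbb M_h[f(s')]$ for all $s\ne g$ and all actions, then $f\le\theta\,d_h^*(\cdot,g)$.

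(b) If $0<\theta\le1$ and $f(s)\ge\theta+\mathbb M_H[f(s')]$ for all $s\ne g$ under the action $\pi(s)$, then $f\ge\theta\,d^\pi(\cdot,g)$.

*Proof.* By (1), dividing $f$ by $\theta$ reduces both parts to $\theta=1$. Iterate the hypothesis up to time $\tau=\min\{j,\tau_g\}$. In (a), this gives $e^{-f(s)/h}\ge\mathbb E\,e^{-(\tau+f(s_\tau))/h}$ for every policy. In (b), it gives the reverse inequality for $\pi$, with $h=H$. The right side tends to $\mathbb E\,e^{-\tau_g/h}$ as $j\to\infty$. ∎

**Lemma 10.** Admissibility is preserved by $\mathcal B$, $\mathcal P$, $\mathcal P_*$ and pointwise minima. If $d$ is admissible with greedy policy $\pi$, then $d^*\le d^\pi\le d$.

*Proof.* The claims about $\mathcal B$ and minima follow from monotonicity of $\mathcal B$. For $s\ne g$, let $w$ attain the minimum in $\mathcal Pd(s,g)$. We may take $w\ne s$, since $w=s$ and $w=g$ give the same value. Under the greedy action for $(s,w)$,
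$$\mathcal Pd(s,g)\ge1+\mathbb M_H[d(s',w)+d(w,g)]\ge\mathcal B\mathcal Pd(s,g).$$
This handles $\mathcal P$, and hence $\mathcal P_*$. The last claim is Lemma 9(b). ∎

In particular, the iterates $d_k$ decrease and stay above $d^*$.

**Relation to the operators of [5].** There, distances are defined on $\mathcal S\cup(\mathcal S\times\mathcal A)$. One iteration sets $d(s,(s,a))=0$, sets $d((s,a),y)=1+\mathbb M_H[d(s',y)]$ off the diagonal, and enforces the triangle inequality over all nodes. The initial distance satisfies $d(x,(w,a))\ge d(x,w)$ for $x\ne(w,a)$, and each of these three steps preserves that property. A shortest path can therefore be assumed to enter each pair $(w,a)$ from $w$. On states, the iteration is thus $d\mapsto\mathcal P_*\min\{d,\mathcal Bd\}$, which equals $\mathcal P_*\mathcal Bd$ for admissible $d$.

**Proof of Proposition 1.** Let $f=d^*(\cdot,g)$ and $Z=f(s')$. For $s\neq g$ and every action, $f(s)\le1+\mathbb EZ$.

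In (a), the triangle inequality shows that $Z$ is either identically infinite or confined to an interval of length $R$. Hoeffding's lemma gives $\mathbb M_h[Z]\ge\mathbb EZ-R^2/(8h)$.

In (b), the inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb M_h[Z]\ge\mathbb EZ-\sigma^2/h$ whenever $h\ge R$.

At the stated value of $h$, both cases yield $f(s)\le1+\epsilon+\mathbb M_h[Z]$. Lemma 9(a) gives $d^*\le(1+\epsilon)d_h^*$. If this $h$ exceeds $H$, the claim is trivial. ∎

The argument for (a) applies unchanged to $f=d^*_\infty(\cdot,g)$. So if $d_\infty^*(s',s'')\le R$ for all outcomes $s',s''$ of a common action, then
$$d_\infty^*\le(1+\epsilon)\,d^*\qquad\text{whenever }H\ge R^2/(8\epsilon).\tag{4}$$

## B Analysis of TMD

Write $h=h_\epsilon$, $m=m_\epsilon$ and $\rho=\frac{1+\epsilon}{1-\epsilon}$. Then $\rho\le\min\{9/7,\,1+3\epsilon\}$. Since $N(m)\ge2$,
$$h\log(2/\epsilon)\le h/\epsilon\le m/2.\tag{5}$$

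### B.1 Waypoints

**Lemma 11.** Let $s\ne g$, $d^*(s,g)<\infty$ and $\bar h=\min\{H,3h\}$. Run $\pi_g$ from $s$ until $\tau=\min\{m,\tau_g\}$. Some state $w$ with $d^*(w,g)<\infty$ satisfies
$$c:=-\bar h\log\mathbb E[e^{-\tau/\bar h};\ s_\tau=w]\ \le\ \Delta+\epsilon m,\qquad\text{where }\Delta:=d^*(s,g)-d^*(w,g).$$

*Proof.* By (2) and $\bar h\le H$,
$$e^{-d^*(s,g)/\bar h}\le\sum_w\mathbb E[e^{-\tau/\bar h};\ s_\tau=w]\;e^{-d^*(w,g)/\bar h}.$$
At most $N(m)$ terms are nonzero. Take the largest, and use $\bar h\log N(m)\le\epsilon m$. ∎

**Proof of Theorem 2.** If $d^*(s,g)\le2m$, use a single hop. Otherwise take $w$ from Lemma 11, where now $\bar h=3h$. Put $x=-h\log\Pr[s_\tau=w]\ge0$.

The policy $\pi_g$ visits $w$ by time $m$ with probability at least $e^{-x/h}$, so $d_h^*(s,w)\le m+x$. By the triangle inequality and the definition of $h$,
$$\Delta\le d^*(s,w)\le(1+\epsilon)(m+x).\tag{6}$$
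Since $c\ge3x$, Lemma 11 and (6) give $3x\le(1+\epsilon)(m+x)+\epsilon m$. Hence
$$x\le\frac{1+2\epsilon}{2-\epsilon}\,m\le\frac23m,\qquad d^*(s,w)\le\frac98\cdot\frac53\,m\le2m.$$
In particular $w\ne g$. So $\tau=m$ on the event $\{s_\tau=w\}$, and $c=m+3x$. Lemma 11 now gives
$$\Delta\ge(1-\epsilon)m+3x\ge(1-\epsilon)(m+x).$$
Together with (6), this shows $d^*(s,w)\le\rho\Delta$.

Repeat the construction from $w$. Each hop lowers the distance to $g$ by at least $(1-\epsilon)m$, so the process ends. The bounds $\rho\Delta$ telescope to give the theorem. ∎

### B.2 Convergence

**Lemma 12 (truncation).** Let $0<u<\infty$, $D=\mathbb M_u[Z]<\infty$ and $j\ge D+u\log(2/\epsilon)$. Then
$$\text{(a)}\ \ \mathbb M_u[\min\{Z,j\}]\ge(1-\epsilon)D,\qquad\text{(b)}\ \ \mathbb E[e^{-Z/u};\ Z\le j]\ge e^{-(1+\epsilon)D/u}.$$

*Proof.* Put $U=e^{-Z/u}$, $v=\mathbb EU$ and $\delta=e^{-j/u}\le\epsilon v/2$.

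For (a), $\max\{U,\delta\}\le U+\delta(1-U)$. The expectation of the right side is at most $v(1+\epsilon(1-v))$, which is at most $v^{1-\epsilon}$ because $1-v\le-\log v$.

For (b), $U\,\mathbf 1\{U\ge\delta\}\ge U-2\delta(1-U)$. The expectation of the right side is at least $v(1-\epsilon(1-v))$, which is at least $v^{1+\epsilon}$ by Bernoulli's inequality. ∎

**Lemma 13 (one phase).** For every distance $d$,
$$K(\mathcal P_*\mathcal B^{3m}d)\le\min\{1+3\epsilon K(d),\ 2H\}.$$

*Proof.* Write $d'=\mathcal P_*\mathcal B^{3m}d$ and $K=K(d)$.

*Case 1: $H\ge3h$.* Consider a pair $s\ne w$ with $D=d^*(s,w)\le2m$. Run $\pi_w$, and put $\tau=\min\{3m,\tau_w\}$ and $Y=d^*(s_\tau,w)$. We have
$$D/(1+\epsilon)\le d_h^*(s,w)\le\mathbb M_h[\tau_w]\le D.$$
By (5), Lemma 12 applies to $\tau_w$ with $u=h$ and $j=3m$. Part (a) gives
$$\mathbb M_H[\tau]\ge\mathbb M_h[\tau]\ge D/\rho\ge(1-2\epsilon)D.$$
If $K<\infty$, then (2) and concavity give
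$$D=\mathbb M_H[\tau+Y]\ge\tfrac1K\,\mathbb M_H[\tau+KY]+\big(1-\tfrac1K\big)\mathbb M_H[\tau].$$
Combining these two bounds with (3),
$$\mathcal B^{3m}d(s,w)\le\mathbb M_H[\tau+KY]\le\big(1+2\epsilon(K-1)\big)D.$$
For any $K$, inequality (3) and Lemma 12(b) also give
$$\mathcal B^{3m}d(s,w)\le-H\log\mathbb E[e^{-\tau_w/h};\ \tau_w\le3m]\le(1+\epsilon)\frac Hh\,D.$$
Now sum each of these estimates along the chains of Theorem 2. The first gives $K(d')\le\rho(1+2\epsilon(K-1))\le1+3\epsilon K$. The second gives $K(d')\le\rho(1+\epsilon)H\le2H$.

*Case 2: $H<3h$.* It suffices to show $d'\le\rho d^*$. Fix $g$ and induct over the finitely many finite values of $d^*(s,g)$.

Suppose $d^*(s,g)\le m$. By (5), Lemma 12(b) applies to $\tau_g$ under $\pi_g$ with $u=H$ and $j=3m$. With (3), it gives $d'(s,g)\le(1+\epsilon)d^*(s,g)$.

Otherwise take $w$ from Lemma 11, where now $\bar h=H$. On the event $\{s_\tau=w\}$ we have $\tau_w\le\tau\le m$, so (3) gives $d'(s,w)\le c$. If $w=g$, then $c\le d^*(s,g)+\epsilon m\le(1+\epsilon)d^*(s,g)$. If $w\ne g$, then $c\ge m$, so $\Delta\ge(1-\epsilon)c>0$. The induction hypothesis gives
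$$d'(s,g)\le\frac{\Delta}{1-\epsilon}+\rho\,d^*(w,g)\le\rho\,d^*(s,g).\qquad∎$$

**Proof of Theorem 3.** Monotonicity gives $d_{k+3m}\le\mathcal B^{3m}d_k$. Since $d_{k+3m}$ is a quasimetric, it is also at most $\mathcal P_*\mathcal B^{3m}d_k$. So Lemma 13 applies to every phase of $3m$ iterations.

First use phases with accuracy $1/8$. After one phase the distortion is at most $\bar K=\min\{K(d_0),2H\}$. Each later phase takes distortion $K$ to at most $1+K/2$, so it at least halves the excess over $2$. After $\lceil\log_2\bar K\rceil$ such phases the distortion is at most $3$. One phase with accuracy $\epsilon$ then brings it to at most $1+9\epsilon$.

Lemma 10 gives the claims about $\pi_k$ and about all later iterates. Proposition 1 gives the bound in terms of $R$. ∎

## C Proof of the Lower Bound

Set
$$q=\big\lfloor(R/(128\epsilon))^2\big\rfloor,\qquad b=\big\lfloor\tfrac12\log_2n\big\rfloor,\qquad L=bq.$$
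The hypotheses of Theorem 4 give $q\ge1/\epsilon$ and $L=\Omega(R^2\epsilon^{-2}\log n)$.

**The board.** The agent crosses $b$ blocks, each a random walk of $q$ steps. The board consists of an absorbing goal $g$ and states $(u,y,t,z)$, where:

- $u\in\{+,-\}^i$, with $0\le i<b$, records the sign of the final offset in each completed block;
- the integer $y$, with $|y|\le q$, records the final offset in the previous block;
- $t\in\{0,\dots,q\}$ counts steps in the current block;
- the integer $z$, with $|z|\le t$, is the current offset.

For $t<q$, the action *forward* increments $t$ and adds a uniform $\pm1$ to $z$. For $t=q$, it moves to $(u\,\mathrm{sgn}(z),z,0,0)$, where $\mathrm{sgn}(0)=+$, or to $g$ if the block is the last one. The actions *left* and *right* change $z$ by $-1$ and $+1$ respectively with probability $2/R$, and otherwise do nothing. A move that would violate $|z|\le t$ does nothing.

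Two outcomes of one action are at most two lateral moves apart, so the expected hitting time between them is at most $R$.

Let $x_0=(\varnothing,0,0,0)$. Define a clock by $T(u,y,t,z)=q|u|+t$ and $T(g)=L$.

**Step 1: every intermediate waypoint is costly.** We claim that for board states $x,w\ne g$,
$$d^*(x,w)\ge(1+6\epsilon)\big(T(w)-T(x)\big).\tag{7}$$

Consider a policy that reaches $w$ from $x$ in finite expected time. It makes exactly $\ell=T(w)-T(x)$ noisy forward steps, whose signs are independent and uniform. The number of these steps in each block, and the offset at which the agent starts in each block, are determined by $x$ and $w$.

Let $S_j$ be a sum of $j\le q$ uniform signs. Hölder's inequality and $\mathbb ES_j^4\le3j^2$ give $\mathbb E|S_j|\ge\sqrt{j/3}\ge j/(2\sqrt q)$. We count successful lateral moves block by block.

- In the last two blocks visited, $w$ prescribes the final offset. Such a block with $j$ noisy steps needs at least $|a+S_j|$ lateral moves, for some constant $a$. By symmetry and convexity, the mean is at least $\mathbb E|S_j|\ge j/(2\sqrt q)$.
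- Every other block except the first is crossed in full from offset $0$, and $w$ prescribes its sign $\xi$. It needs at least $(-\xi S_q)^+$ lateral moves, with mean at least $q/(4\sqrt q)$.

The first block goes uncounted only if at least three blocks are visited. In that case the second block is crossed in full, so the first contains at most $\ell/2$ noisy steps.

The expected number of successful lateral moves is therefore at least $\ell/(8\sqrt q)$. Each attempt succeeds with probability at most $2/R$, so the expected number of attempts is at least $R\ell/(16\sqrt q)\ge8\epsilon\ell$. Hence $d_\infty^*(x,w)\ge(1+8\epsilon)\ell$, which is also true if no such policy exists. Since $(1+8\epsilon)/(1+\epsilon)\ge1+6\epsilon$, inequality (4) gives (7).

**Step 2: each iteration gains at most $6\epsilon$.** We claim that for all board states $x$,
$$d_k(x,g)\ge F_k(x):=(1+6\epsilon)\big(L-T(x)\big)-6\epsilon k.\tag{8}$$

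Reaching $g$ takes at least $L-T(x)$ forward actions. This proves the case $k=0$ for the cold start and for $2d^*$, which is admissible by (1). Under the uniform policy, the waiting times between forward actions are independent geometric variables $G$ with mean $3$. Soft means add over independent sums, and
$$\mathbb M_H[G]\ge\mathbb M_1[G]=\log(3e-2)>1+6\epsilon.$$
This covers the Monte Carlo start.

Assume (8) for $k$. One step raises $T$ by at most $1$, so $\mathcal Bd_k(\cdot,g)\ge F_{k+1}$ on the board. Next, take a simple path of finite $\mathcal Bd_k$-length from a board state $x\neq g$ to $g$, and let $w$ be its last state before $g$. Since $\mathcal Bd_k\ge d^*$, the path stays on the board. By (7), its length is at least
$$d^*(x,w)+F_{k+1}(w)\ge F_{k+1}(x).$$
This proves (8) for $k+1$.

**Step 3: the greedy policy errs.** Add a start state $s_0$, from which *forward* leads to $x_0$. The other two actions lead to the entrance of a deterministic corridor that reaches $g$ in $\Lambda=\lceil(1+4\epsilon)L\rceil$ further steps. The total number of states is at most $16q^32^b\le(R/\epsilon)^6\sqrt n\le n$.

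For $k\ge1$, the distance $d_k$ is exact along the corridor. For $k\le L/6$, inequality (8) and $\epsilon L\ge1$ give
$$d_k(x_0,g)\ge(1+5\epsilon)L>\Lambda.$$
So $\pi_k$ takes the corridor, and $d^{\pi_k}(s_0,g)>(1+4\epsilon)L$. Always moving forward reaches $g$ in $1+L+b\le(1+2\epsilon)L$ steps. Since $(1+4\epsilon)/(1+2\epsilon)>1+\epsilon$, Theorem 4 follows. ∎

By (7), any chain from $x_0$ to $g$ whose last hop has length at most $L/6$ has total length at least $(1+5\epsilon)L$. Since $d^*(x_0,g)\le(1+\epsilon)L$, the hop length in Theorem 2 is sharp as well.

## D Proofs for Section 4

**Proof of Corollary 5.** By Lemma 10, the iterates are admissible and decreasing. Starting from $d$, the first $3m$ updates give a distance at most $\mathcal B^{3m}d$. The next $\lceil\log_2n\rceil$ give one at most $\mathcal P_*\mathcal B^{3m}d$. The proof of Theorem 3 applies with these longer phases. ∎

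**Proof of Corollary 6.** The map $\mathcal U=\mathcal P_*\mathcal B$ is monotone, and (1) gives $\mathcal U(cd)\le c\,\mathcal Ud$ for $c\ge1$. Induction yields $\hat d_j\le e^{j\eta}d_j$ and $d_j\le e^{j\eta}\hat d_j$. Now apply Theorem 3. ∎

**Proof of Corollary 7.** Hats denote quantities computed from the empirical dynamics. Apply Hoeffding's inequality with a union bound over state-action pairs and subsets of their outcomes. With probability at least $1-\delta$, every empirical transition law is within total variation distance $\epsilon/(6R)$ of the true one. Assume this event.

Suppose $f(s')\le f(s'')+3R$ for all true outcomes $s',s''$ of a pair. Then either $f$ is infinite at all these outcomes, or
$$\big|\hat{\mathbb M}_H[f(s')]-\mathbb M_H[f(s')]\big|\le H\big(e^{3R/H}-1\big)\frac{\epsilon}{6R}\le\epsilon.\tag{9}$$
For the first inequality, shift $f$ so that $e^{-f/H}\in[e^{-3R/H},1]$ on these outcomes, and use the mean value theorem for the logarithm. The second uses $3R\le H$.

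Apply (9) to $f=d^*(\cdot,g)$ under the actions of $\pi_g$. Lemma 9(b) in the empirical environment gives $\hat d^*\le d^*/(1-\epsilon)$. The empirical slip is therefore at most $2R$. After the stated number of iterations, Theorem 3 gives
$$\hat d_k\le\frac{1+9\epsilon}{1-\epsilon}\,d^*\le3d^*.$$
Because $\hat d_k$ is a quasimetric, (9) now applies to $f=\hat d_k(\cdot,g)$. Under the greedy action, admissibility gives
$$f(s)\ge1+\hat{\mathbb M}_H[f(s')]\ge1-\epsilon+\mathbb M_H[f(s')].$$
Lemma 9(b) in the true environment yields $d^\pi\le\frac{1+9\epsilon}{(1-\epsilon)^2}\,d^*\le(1+15\epsilon)d^*$. ∎

**Proof of Theorem 8.** Let $h=h_\epsilon^\circ$ and $C=1+12\epsilon$. Let $d_h^\circ$ be the optimal distance at horizon $h$ in the modified environment.

A self-loop offers the backup value $1+d_k\ge\mathcal Bd_k$. By induction, $d_k$ is therefore at most the $k$-th cold-start iterate of the modified environment. For $k\ge k_\epsilon^\circ$, Theorem 3 gives
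$$d_k\le(1+9\epsilon)\,d^{(0)}\le(1+9\epsilon)(1+\epsilon)\,d_h^\circ\le C\,d_h^\circ.\tag{10}$$
This includes the case $J=0$.

Fix $g$ and write $f_j=d^{(j)}(\cdot,g)$. Suppose $d_k(\cdot,g)\le Cf_{j-1}$ for some $k\ge k_\epsilon^\circ$. Put $\varphi(g)=0$ and, for $s\ne g$,
$$\varphi(s)=1+\min_{a\text{ exceptional at }s}\mathbb M_H[f_{j-1}(s')],$$
where an empty minimum is infinite. Dynamic programming over the remaining budget gives
$$f_j(s)=\min\Big\{\varphi(s),\ 1+\min_{a\text{ ordinary at }s}\mathbb M_H[f_j(s')]\Big\}.$$
By (1), one iteration gives $d_{k+1}(\cdot,g)\le C\varphi$.

Let $\tau$ be the first time an optimal policy for $f_j$ reaches $g$ or selects an exceptional pair. Then $f_j(s)=\mathbb M_H[\tau+\varphi(s_\tau)]$, where the sum is infinite if $\tau=\infty$. Before time $\tau$ the policy uses only ordinary pairs, and $h\le H$. Hence
$$e^{-f_j(s)/h}\le\sum_we^{-(d_h^\circ(s,w)+\varphi(w))/h}.$$
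Take the largest term. By (10) and the triangle inequality for $d_{k+1}$,
$$d_{k+1}(\cdot,g)\le Cf_j+Ch\log n.$$

It remains to remove the additive term. Suppose $d_i(\cdot,g)\le Cf_j+v$, with $i\ge k+1$ and $v\ge0$. At states where $f_j=\varphi$, we already have $d_i(\cdot,g)\le Cf_j$. At every other state, the optimal ordinary action and (1) give
$$d_{i+1}(s,g)\le1+C\big(f_j(s)-1\big)+v=Cf_j(s)+v-12\epsilon.$$
So the additive term falls by $12\epsilon$ per iteration until it reaches zero. Since $C\le12$, this takes at most $\lceil h\epsilon^{-1}\log n\rceil$ iterations. Induction on $j$ and Lemma 10 complete the proof. ∎
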